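\documentclass[a4paper,envcountsame,runningheads]{llncs}
\usepackage{amsmath,amssymb,stmaryrd}
\newcommand{\EL}{\ensuremath{\mathcal{EL}}}
\newcommand{\ALC}{\ensuremath{\mathcal{ALC}}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Hy}{\mathcal{H}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Tr}{\mathfrak{T}}
\newcommand{\isa}{\sqsubseteq}
\newcommand{\s}[1]{\mathsf{#1}}
\newcommand{\Th}{\mathrm{Th}}
\newcommand{\Exp}{\textsc{ExpTime}}

\begin{document}

\title{One Exponential per Connection: Abduction through \EL\ Concepts with Disjunctive Background Knowledge}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{One Exponential per Connection}
\institute{}
\maketitle

\begin{abstract}
Connection minimality is a parsimony criterion for TBox abduction in \EL. It requires a hypothesis to lead in a single step from an \EL\ concept implied by the left-hand side of the observation to an \EL\ concept that implies its right-hand side. We ask what it costs to allow $k$ such connections, when hypotheses remain free of roles and connecting concepts remain in \EL, but the background TBox may be in \ALC. For every fixed $k\geq1$, recognizing a hypothesis with at most $k$ connections and deciding whether one exists are both $(k+1)$-\Exp-complete. In particular, the existence of a connection-minimal hypothesis is 2-\Exp-complete. Without a bound on $k$, both problems are undecidable. The lower bounds need only two abducible concepts and an \EL\ TBox extended by one axiom $\top\isa M_1\sqcup M_2$. We also obtain a fixed TBox of this kind whose set of \EL\ consequences has an undecidable subsumption problem once a single inclusion $A\isa B$ is added.
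\end{abstract}

\section{Introduction}

Many ontologies are written mostly in the description logic \EL\ \cite{textbook}, with a few axioms that go beyond it. When an expected subsumption $C_1\isa C_2$ does not follow from such a TBox $\T$, \emph{TBox abduction} looks for a set $\Hy$ of further axioms, a \emph{hypothesis}, that makes it follow. To single out the parsimonious hypotheses, Haifani, Koopmann, Tourret and Weidenbach \cite{source} introduced \emph{connection minimality}. A connection-minimal hypothesis is used only once: $\T$ leads from $C_1$ to some \EL\ concept, $\Hy$ leads from there to another \EL\ concept, and $\T$ leads on to $C_2$. Hypotheses that must be used twice, with reasoning in $\T$ in between, are rejected by appeal to Occam's razor.

The criterion was stated for \EL\ TBoxes. The experiments in \cite{source} discard all other axioms, and \ALC\ is left for future work. However, the definition refers to $\T$ only through entailment, so it applies unchanged to more expressive TBoxes. For example, let $\T_{\mathrm f}$ consist of
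\begin{gather*}
\s{Fracture}\isa\s{Open}\sqcup\s{Closed},\qquad
\exists\s{care}.\s{Therapy}\isa\s{Treatable},\\
\s{Open}\isa\exists\s{care}.\s{Plate},\qquad
\s{Closed}\isa\exists\s{care}.\s{Cast},\\
\s{Plate}\isa\s{Fixation},\qquad \s{Cast}\isa\s{Fixation},
\end{gather*}
and consider the observation $\s{Fracture}\isa\s{Treatable}$. Two hypotheses are
\[
\Hy_1=\{\s{Fixation}\isa\s{Therapy}\},\qquad
\Hy_2=\{\s{Plate}\isa\s{Therapy},\ \s{Cast}\isa\s{Therapy}\}.
\]
The first is connection-minimal, as it leads from $\exists\s{care}.\s{Fixation}$ to $\exists\s{care}.\s{Therapy}$. It is lost if the disjunctive axiom is discarded. The second works only inside a case distinction, and no number of connections through \EL\ concepts accounts for it.

We ask what the restriction to \emph{one} connection is worth computationally. Call a hypothesis \emph{$k$-connected} if $k$ connections through \EL\ concepts suffice (Sect.~\ref{sec:chains}). As in \cite{source}, hypotheses contain no roles. For \EL\ TBoxes, $k$-connectedness can be checked in polynomial time for every fixed $k$. For \ALC\ TBoxes, we show that each connection costs exactly one exponential: the problem is $(k+1)$-\Exp-complete for every fixed $k\geq 1$, and undecidable if the number of connections is unbounded (Sects.~\ref{sec:upper} and~\ref{sec:lower}). One covering axiom added to an \EL\ TBox is enough to cause this, even for the hypothesis $\{A\isa B\}$. By comparison, checking $\T\cup\Hy\models C_1\isa C_2$ takes single exponential time.

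The complexity of abduction has been studied for concepts in \EL\ \cite{bienvenu} and for ABoxes in more expressive logics \cite{koopmann}. We know of no earlier work that counts connections. Closest to our setting is the work of Haga et al.\ \cite{haga} on the set of \EL\ consequences of a disjunctive TBox, its \emph{\EL\ approximation}. They show that it need not have a finite axiomatization, and that its depth-bounded versions can be of non-elementary size. Reasoning with this set is nevertheless decidable, since one can consult the original TBox. We show that decidability can be lost by adding one inclusion between atomic concepts.

Our proofs borrow several ideas. Botoeva et al.\ \cite{botoeva} use a disjunction to force a query to match in two different models, and so prove query entailment between \ALC\ knowledge bases undecidable. Funk et al.\ \cite{funk} prove undecidability of separating examples by \EL\ concepts over such knowledge bases. Both problems involve ABoxes and ask for one query that is entailed in one place and not in another. In our problem every single step is decidable, and the difficulty comes from iteration. Iteration also causes undecidability in the cyclic ontology networks of Kazakov and Ponomaryov \cite{networks}. Their result relies on imports over restricted signatures, whereas ours holds without hiding any symbol. Finally, measuring long distances by means of shorter ones goes back to Stockmeyer \cite{stockmeyer}.

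\section{Preliminaries}

\ALC\ concepts are built from atomic concepts, $\top$ and $\bot$ using $\neg$, $\sqcap$, $\sqcup$, $\exists r$ and $\forall r$, where $r$ is a role. We write $C\to D$ for $\neg C\sqcup D$. \EL\ concepts use only atomic concepts, $\top$, $\sqcap$ and $\exists r$. A TBox is a finite set of concept inclusions (CIs) $C\isa D$, with the usual semantics \cite{textbook}. We write $C\isa_\T D$ for $\T\models C\isa D$. For \ALC\ this is decidable in exponential time. A TBox is \emph{almost \EL} if it consists of \EL\ CIs and one CI $\top\isa M_1\sqcup M_2$ with $M_1,M_2$ atomic.

Let $\Sigma$ be a finite set of atomic concepts. A \emph{$\Sigma$-concept} is an \EL\ concept whose atomic concepts lie in $\Sigma$. Its roles are arbitrary. A TBox is \emph{flat over $\Sigma$} if its CIs have the form $A_1\sqcap\dots\sqcap A_n\isa B_1\sqcap\dots\sqcap B_m$ with $n\geq0$, $m>0$ and all $A_i,B_j\in\Sigma$.

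The \emph{description tree} $\Tr_C$ of an \EL\ concept $C$ has a root labeled with the atomic conjuncts of $C$, and an $r$-edge to a copy of $\Tr_D$ for every conjunct $\exists r.D$ \cite{trees}. We regard it as an interpretation. The concept $C$ holds at an element $x$ iff some homomorphism from $\Tr_C$ sends the root to $x$. A \emph{weak homomorphism} between trees preserves the root and the edges with their roles, but may ignore node labels.

For flat $\Hy$, let $\I^\Hy$ be the interpretation $\I$ with the label of every element closed under $\Hy$. It is a model of $\Hy$. Hence:
\begin{quote}
$(*)$ If $E\isa_\Hy F$ for \EL\ concepts $E,F$, then $F$ holds at the root of $\Tr_E^\Hy$. In particular, there is a weak homomorphism from $\Tr_F$ to $\Tr_E$.
\end{quote}

The next two definitions are those of \cite{source}, except that $\T$ may be in \ALC.

\begin{definition}
An \emph{abduction problem} $\langle\T,\Sigma,C_1\isa C_2\rangle$ consists of an \ALC\ TBox $\T$, a finite set $\Sigma$ of atomic concepts and an \EL\ CI, the \emph{observation}, not entailed by $\T$. A \emph{hypothesis} is a flat TBox $\Hy$ over $\Sigma$ such that $\T\cup\Hy\models C_1\isa C_2$ and $\T$ entails no CI of $\Hy$.
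\end{definition}

We call $\Sigma$ \emph{full} if it is the set of all atomic concepts in $\T$. We do not demand that $\T\cup\Hy$ be consistent. This is automatic for almost \EL\ TBoxes, and Th.~\ref{th:upper} also holds if it is demanded.

\begin{definition}\label{def:cm}
A hypothesis $\Hy$ is \emph{connection-minimal} if there are $\Sigma$-concepts $D_1,D_2$, whose trees have labelings $l_1,l_2$, and a weak homomorphism $\phi$ from $\Tr_{D_2}$ to $\Tr_{D_1}$ such that
\begin{enumerate}
\item $C_1\isa_\T D_1$,
\item $D_2\isa_\T C_2$, and $D_2$ is minimal with this property under the deletion of conjuncts in subexpressions, and
\item $\Hy$ consists of those CIs $\bigsqcap l_1(\phi(w))\isa\bigsqcap l_2(w)$, for $w$ a node of $\Tr_{D_2}$, that $\T$ does not entail.
\end{enumerate}
\end{definition}

\section{Counting Connections}\label{sec:chains}

\begin{definition}
Let $\langle\T,\Sigma,C_1\isa C_2\rangle$ be an abduction problem and $\Hy$ be flat over $\Sigma$. A \emph{chain with $k$ connections} consists of $\Sigma$-concepts $E_1,F_1,\dots,E_k,F_k$ with
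\[
C_1\isa_\T E_1\isa_\Hy F_1\isa_\T E_2\isa_\Hy\dots\isa_\T E_k\isa_\Hy F_k\isa_\T C_2 .
\]
We put $F_0=C_1$. We call $\Hy$ \emph{$k$-connected} if it has a chain with at most $k$ connections, and \emph{connected} if it has any chain.
\end{definition}

A chain can always be lengthened by repeating $F_k$. The following two lemmas, proved in App.~\ref{app:chains}, identify the two ends of this scale.

\begin{lemma}\label{lem:one}
Every connection-minimal hypothesis is $1$-connected, and every $1$-connected hypothesis entails a connection-minimal one.
\end{lemma}

Let $\T^{\EL}$ be the infinite set of all \EL\ CIs over the symbols of $\T$ that $\T$ entails. Up to equivalence, this is the non-projective \EL\ approximation of \cite{haga}.

\begin{lemma}\label{lem:approx}
If $\Sigma$ is full and the observation uses only symbols of $\T$, then $\Hy$ is connected iff $\T^{\EL}\cup\Hy\models C_1\isa C_2$.
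\end{lemma}

\begin{example}
The hypothesis rejected in the academia example of \cite{source} is $2$-connected. Our $\Hy_2$ is not connected. The \EL\ subsumers of $\s{Fracture}$ in $\T_{\mathrm f}$ are exactly the concepts true at the root of the tree of $\s{Fracture}\sqcap\exists\s{care}.\s{Fixation}$. This tree is a model of $\Hy_2$, so a chain never leaves these subsumers.
\end{example}

The restriction to \EL\ concepts matters. If chains could use arbitrary \ALC\ concepts, every hypothesis would be $1$-connected. One could take $E_1=C_1$ and let $F_1$ say that $C_1$ holds and that $\Hy$ is satisfied up to distance $m$. By compactness, $F_1\isa_\T C_2$ for large $m$.

We study two problems. \emph{$k$-Verification} asks, given an abduction problem and $\Hy$, whether $\Hy$ is a $k$-connected hypothesis. \emph{$k$-Existence} asks whether a given abduction problem has a $k$-connected hypothesis.

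\section{Deciding Connectedness using Types}\label{sec:upper}

Infinitely many concepts can stand at a given position of a chain. We represent them by a finite interpretation. Let $\Th(\I,d)$ be the set of \EL\ concepts that hold at the element $d$ of $\I$. We write $\Th(\I,d)\isa_\T D$ if $C\isa_\T D$ for some $C\in\Th(\I,d)$.

\begin{lemma}\label{lem:step}
Consider an abduction problem of size $n$, a finite interpretation $\I$ over its symbols with $m$ elements, and an element $d$. Whether $\Th(\I,d)\isa_\T C_2$ can be decided in time polynomial in $m$ and exponential in $n$. If it does not hold, one can compute in time $2^{m\cdot2^{O(n)}}$ a finite $\I'$ and an element $d'$ such that
\[
\Th(\I',d')=\{D\mid D\text{ is a $\Sigma$-concept and }\Th(\I,d)\isa_\T D\}.
\]
\end{lemma}

The elements of $\I'$ are sets of cases, where a case pairs an element of $\I$ with a type of $\T$. A concept holds at such a set iff it is forced in each of the cases. Alternating this construction with the closure under $\Hy$ gives the following bound. Both proofs are in App.~\ref{app:upper}.

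\begin{theorem}\label{th:upper}
For every fixed $k\geq1$, $k$-Verification and $k$-Existence are in $(k+1)$-\Exp. With $k$ as part of the input, both are in \textsc{Tower}.
\end{theorem}

Here \textsc{Tower} is the class of problems solvable in time bounded by a tower of exponentials of elementary height, with completeness under elementary reductions \cite{schmitz}.

If $\T$ is in \EL, one can take for $\I'$ the usual canonical model of $\T$ and the ABox $\I$ \cite{lutzwolter}, with labels restricted to $\Sigma$. This is correct because a simulation from $\I$ into a model of $\T$ extends to the canonical model. Each round then adds only $O(n)$ elements, and $k$-Verification takes polynomial time.

\section{Hardness}\label{sec:lower}

Our reductions use $\Sigma=\{A,B\}$ and $\Hy_0=\{A\isa B\}$. Words are written along paths of a role $r$. Every letter $a$ has its own role $p_a$, and we abbreviate
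\begin{gather*}
\s{out}_a=\exists p_a.A,\qquad \s{in}_a=\exists p_a.B,\qquad \s{out}_S=\textstyle\bigsqcap_{a\in S}\s{out}_a,\\
\s{Root}=\exists s.\top,\qquad \s{Goal}=\exists g.\top .
\end{gather*}
The TBox reads letters as $\s{in}_a$ and writes them as $\s{out}_a$. It therefore needs a connection before it can read what it has written, and only what it has written in \emph{all} of its models survives the connection.

\paragraph{\textbf{One Covering Axiom.}}
We may write the reductions in \ALC, thanks to the following lemma (App.~\ref{app:cover}).

\begin{lemma}\label{lem:cover}
From an \ALC\ TBox $\T$ and $\Sigma$ one can compute in polynomial time an almost \EL\ TBox $\T'$, mentioning all of $\Sigma$ and all roles of $\T$, with the following property. Let $C_1,C_2$ be $\Sigma$-concepts over the roles of $\T$ with $C_1\not\isa_\T C_2$. Then $C_1\not\isa_{\T'}C_2$. Moreover, for all $k$ and $\Sigma'\supseteq\Sigma$, a flat TBox over $\Sigma$ is $k$-connected for $\langle\T,\Sigma,C_1\isa C_2\rangle$ iff it is $k$-connected for $\langle\T',\Sigma',C_1\isa C_2\rangle$.
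\end{lemma}

\paragraph{\textbf{Unbounded Chains.}}
A TBox can write the next configuration of a Turing machine on top of the current one, but it cannot erase the current one. A connection can. We let the TBox choose between writing the next configuration and creating a fresh path with all new letters and no old ones. The new configuration then survives only on a path without the old letters.

\begin{theorem}\label{th:undec}
There is a fixed almost \EL\ TBox $\T$ for which it is RE-complete, and thus undecidable, whether $\{A\isa B\}$ is a connected hypothesis for a given observation over the symbols of $\T$. This holds both for $\Sigma=\{A,B\}$ and for the full $\Sigma$. For $\Sigma=\{A,B\}$, the existence of a connected hypothesis is also RE-complete.
\end{theorem}

The proof is in App.~\ref{app:undec}. By Th.~\ref{th:upper}, it follows that no computable function bounds the number of connections that a connected hypothesis needs. With Lemma~\ref{lem:approx}, we also get a statement that does not mention abduction.

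\begin{corollary}
There is a fixed almost \EL\ TBox $\T$ such that subsumption between \EL\ concepts w.r.t.\ $\T^{\EL}\cup\{A\isa B\}$ is undecidable.
\end{corollary}

\paragraph{\textbf{Bounded Chains.}}
Suppose a concept provides \emph{rulers}, that is, paths that can start at any position and stop exactly $N$ steps later. A model may pick one position and use the ruler to compare it with the position $N$ steps later. The words written in all models then pass all these comparisons. They can encode an $N$-bit counter, which after one connection serves as a ruler of length $N\cdot2^N$. The last connection passes on the computation tree of an alternating machine. The details are in App.~\ref{app:hier}.

\begin{theorem}\label{th:hier}
For every fixed $k\geq1$, $k$-Verification and $k$-Existence are $(k+1)$-\Exp-complete. With $k$ as part of the input, they are \textsc{Tower}-complete. Hardness holds for almost \EL\ TBoxes and $\Sigma=\{A,B\}$. For Verification it holds with $\Hy=\{A\isa B\}$, and also for the full $\Sigma$.
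\end{theorem}

By Lemma~\ref{lem:one}, the case $k=1$ covers the original notion.

\begin{corollary}
For \ALC\ TBoxes, and already for almost \EL\ TBoxes, it is 2-\Exp-complete whether an abduction problem has a connection-minimal hypothesis.
\end{corollary}

By the time hierarchy theorem, this problem has no polynomial reduction to \ALC\ subsumption.

\section{Conclusion}

The restriction to one connection was introduced for the sake of parsimony. Once the background knowledge contains a disjunction, the number of connections also determines the worst-case complexity, and some bound on it is needed for decidability.

Our reductions use cyclic TBoxes that generate arbitrarily long paths. The disjunctive ontologies examined in \cite{haga} have finite \EL\ approximations with auxiliary symbols, and it would be useful to know whether the hierarchy collapses for such ontologies. We have also left open the exact complexity of $k$-Verification for a fixed TBox.

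\appendix

\section{Basic Properties of Chains}\label{app:chains}

\begin{lemma}\label{lem:symbols}
In a shortest chain, every symbol occurs in $\T$, $\Hy$ or $C_1$.
\end{lemma}
\begin{proof}
For $j<k$, the concept $F_j$ has an instance in a model of $\T$, since otherwise $F_j\isa_\T C_2$. All symbols foreign to $\T$ and $F_j$ can be made empty in this model, so they do not occur in $E_{j+1}$. By $(*)$, $F_{j+1}$ uses only symbols of $E_{j+1}$ and $\Hy$. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:one}]
Let $D_1,D_2,\phi$ witness that $\Hy$ is connection-minimal. Obtain $E$ from $D_1$ by adding $l_2(w)$ to the label of $\phi(w)$ whenever $\T$ entails $\bigsqcap l_1(\phi(w))\isa\bigsqcap l_2(w)$. Then $C_1\isa_\T E\isa_\Hy D_2\isa_\T C_2$.

Conversely, let $C_1\isa_\T E\isa_\Hy F\isa_\T C_2$. Delete conjuncts from $F$ until a minimal $D_2$ with $D_2\isa_\T C_2$ is reached. By $(*)$ there is a root-preserving homomorphism $\phi$ from $\Tr_{D_2}$ to $\Tr_E^\Hy$. With $D_1=E$, point~3 of Def.~\ref{def:cm} defines a flat TBox $\Hy'$ that $\Hy$ entails. Since $\T\cup\Hy'\models D_1\isa D_2$, it is a hypothesis, and it is connection-minimal. \qed
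\end{proof}

\begin{proof}[of Lemma~\ref{lem:approx}]
By Lemma~\ref{lem:symbols}, every $\T$-step of a shortest chain belongs to $\T^{\EL}$. This gives one direction.

For the other, let $\Delta$ be the set of \EL\ concepts over the symbols of $\T$, and let $\leq$ be the transitive closure of ${\isa_\T}\cup{\isa_\Hy}$ on $\Delta$. It is reflexive, and $C\leq D$ implies $C\sqcap C'\leq D\sqcap C'$ and $\exists r.C\leq\exists r.D$. Define $\I$ on $\Delta$ by
\[
X^\I=\{C\mid C\leq X\},\qquad r^\I=\{(C,D)\mid C\leq\exists r.D\}.
\]
By induction on $D$, we have $C\in D^\I$ iff $C\leq D$. So $\I$ is a model of $\T^{\EL}\cup\Hy$ with $C_1\in C_1^\I$. If this set entails the observation, then $C_1\leq C_2$. Merging consecutive steps of the same kind and adding trivial ones yields a chain. \qed
\end{proof}

\section{Upper Bound}\label{app:upper}

\begin{proof}[of Lemma~\ref{lem:step}]
Read $\forall r$ as $\neg\exists r\neg$. Let $\mathrm{cl}$ consist of $\Sigma$ and the subconcepts of $\T$, $C_1$ and $C_2$. A \emph{type} is the set of concepts from $\mathrm{cl}$ true at some element of a model of $\T$. The $2^{O(n)}$ types can be computed in exponential time. Write $t\to_r t'$ if $C\in t'$ implies $\exists r.C\in t$, for all $\exists r.C\in\mathrm{cl}$.

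Add to $\I$ an isolated element $\circ$ with empty label. An element of a model of $\T$ \emph{realizes} the pair $(e,t)$ if it has type $t$ and satisfies all of $\Th(\I,e)$. Let $P$ be the set of realizable pairs. The \emph{$r$-demands} of $(e,t)\in P$ are the sets
\begin{align*}
&\{(e',t')\in P\mid t\to_r t'\} &&\text{for each $e'$ with }(e,e')\in r^\I,\\
&\{(\circ,t')\in P\mid t\to_r t',\ C\in t'\} &&\text{for each }\exists r.C\in t.
\end{align*}
We use two facts.
\begin{itemize}
\item[(a)] Let $x$ realize $(e,t)$. After passing to an $\omega$-saturated elementary extension, every $r$-demand of $(e,t)$ contains a pair realized by an $r$-successor of $x$. This is clear for demands of the second kind. For the first kind, $x$ satisfies $\exists r.C$ for all $C\in\Th(\I,e')$. This set is closed under conjunction, so by saturation a single successor satisfies all of it.
\item[(b)] Let $(e,t)\in P$. For every demand, choose a realization of one of its pairs. Take the disjoint union of the chosen models, and add an element $x$ labeled with the atomic concepts in $t$, with an $r$-edge to the element chosen for each $r$-demand. By induction on $\mathrm{cl}$, $x$ has type $t$. So the result is a model of $\T$, and $x$ realizes $(e,t)$.
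\end{itemize}

The set $P$ can be computed by type elimination \cite{textbook}. Call a set $Q$ of pairs \emph{stable} if, for every $(e,t)\in Q$, the type $t$ contains the label of $e$ and all demands, formed with $Q$ in place of $P$, are non-empty. By (a), $P$ is stable. Conversely, turn a stable $Q$ into an interpretation, with labels taken from the types and edges given by $\to_r$. By induction on concepts, its element $(e,t)$ has type $t$ and satisfies $\Th(\I,e)$, so $Q\subseteq P$. Hence $P$ is the greatest stable set, and is found by repeatedly deleting offending pairs.

For an \EL\ concept $D$, let $\llbracket D\rrbracket$ be the set of pairs in $P$ all of whose realizations satisfy $D$. Let $d'$ be the set of pairs in $P$ with first component $d$. By compactness,
\[
\Th(\I,d)\isa_\T D\quad\text{iff}\quad d'\subseteq\llbracket D\rrbracket .
\]
For $D\in\mathrm{cl}$ we have $\llbracket D\rrbracket=\{(e,t)\in P\mid D\in t\}$. This gives the test for $C_2$. If the test fails, then $d'\neq\emptyset$.

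Clearly $\llbracket\top\rrbracket=P$ and $\llbracket D\sqcap D'\rrbracket=\llbracket D\rrbracket\cap\llbracket D'\rrbracket$. Moreover,
\[
\llbracket\exists r.D\rrbracket=\{p\in P\mid\text{some $r$-demand of $p$ is a subset of }\llbracket D\rrbracket\}.
\]
Here $\supseteq$ follows from (a). For $\subseteq$, suppose that every $r$-demand of $p$ contains a pair with a realization that violates $D$. Using these realizations in (b) gives a realization of $p$ that violates $\exists r.D$.

The elements of $\I'$ are the non-empty subsets of $P$. Label $X$ with those $A\in\Sigma$ for which $X\subseteq\llbracket A\rrbracket$. Draw an $r$-edge from $X$ to $Y$ if every $p\in X$ has an $r$-demand contained in $Y$. By induction, a $\Sigma$-concept $D$ holds at $X$ iff $X\subseteq\llbracket D\rrbracket$. In the case $X\subseteq\llbracket\exists r.D\rrbracket$, the witness is $Y=\llbracket D\rrbracket$, which is non-empty because $X$ and all demands are. Thus $(\I',d')$ is as required, and $|P|\leq(m+1)2^{O(n)}$ gives the time bound. \qed
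\end{proof}

\begin{proof}[of Th.~\ref{th:upper}]
First note that $\Th(\I^\Hy,d)$ is the set of \EL\ concepts $F$ with $\Th(\I,d)\isa_\Hy F$. Every such $F$ holds at $d$ because $\I^\Hy$ is a model of $\Hy$. Conversely, given a homomorphism from $\Tr_F$ to $\I^\Hy$ that sends the root to $d$, relabel each node with the $\I$-label of its image. This yields $E\in\Th(\I,d)$ with $E\isa_\Hy F$.

Let $(\I_0,d_0)$ be $\Tr_{C_1}$ with its root. For $j=0,\dots,k$, accept if $\Th(\I_j,d_j)\isa_\T C_2$. Otherwise, if $j<k$, put $\I_{j+1}=(\I_j')^\Hy$ and $d_{j+1}=d_j'$. By induction, for $j\geq1$ the set $\Th(\I_j,d_j)$ consists of the concepts $F_j$ reachable from $C_1$ with $j$ connections. So we accept iff $\Hy$ is $k$-connected. It remains to check that $\T$ entails no CI of $\Hy$.

Computing $\I_j$ takes $(j+1)$-fold exponential time in $n$, and the last test is polynomial in the size of $\I_k$. The size of $\Hy$ enters only polynomially. For $k$-Existence we can therefore try all flat TBoxes over $\Sigma$: there are doubly exponentially many, each of at most exponential size. A consistency test for each also fits into doubly exponential time. For variable $k$, the running time is a tower of height $k+O(1)$ over the input size. \qed
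\end{proof}

\section{Reduction to One Covering Axiom}\label{app:cover}

We replace $\bot$ by an atomic concept that propagates to predecessors, as in the hardness proofs of \cite{envelope}. In addition, we use two copies of every auxiliary symbol and let each model choose between them, so that neither copy can appear in a consequence.

\begin{proof}[of Lemma~\ref{lem:cover}]
Write $\T$ as $\top\isa C_\T$ with $C_\T$ in negation normal form, and let $R$ be its set of roles. Take fresh atomic concepts $M_1,M_2,Z$. For $i\in\{1,2\}$ and atomic $X$, let $X_i$ be $X$ if $X\in\Sigma$, and fresh otherwise. For every subconcept $C$ of $C_\T$, take a fresh role $u_{i,C}$ and put
\[
[C]_i^+=\exists u_{i,C}.M_1,\qquad [C]_i^-=\exists u_{i,C}.M_2 .
\]
The TBox $\T'$ consists of $\top\isa M_1\sqcup M_2$ and the following CIs, for $i\in\{1,2\}$, $r\in R$ and all subconcepts of $C_\T$ of the shapes shown:
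\begin{align*}
M_i&\isa[C_\T]^+_i\sqcap\exists u_{i,C}.\top & M_i\sqcap\exists r.M_{3-i}&\isa Z\\
Z&\isa\textstyle\bigsqcap\Sigma & \exists r.Z&\isa Z\\
Z&\isa\exists r.Z & [\bot]_i^+&\isa Z\\
[X]_i^+&\isa X_i & [\neg X]_i^+\sqcap X_i&\isa Z\\
[C\sqcap D]_i^+&\isa[C]_i^+\sqcap[D]_i^+ & [C\sqcup D]_i^+\sqcap[C]_i^-\sqcap[D]_i^-&\isa Z\\
[\exists r.C]_i^+&\isa\exists r.[C]_i^+ & [\forall r.C]_i^+\sqcap\exists r.[C]_i^-&\isa Z.
\end{align*}
Call the symbols in $\Sigma\cup R$, and the \EL\ concepts built from them, \emph{visible}.

Given a model $\J$ of $\T$, form $\J^2$ from two disjoint copies of its domain. On copy $i$, interpret the roles in $R$ as in $\J$ and $X_i$ as $X$, and make $M_i$ true. Let $u_{i,C}$ lead from $(x,i)$ to a fixed element of copy~1 if $x\in C^\J$, and to a fixed element of copy~2 otherwise. Nothing else holds. Then $[C]_i^+$ holds exactly at the $(x,i)$ with $x\in C^\J$, and $[C]_i^-$ at the rest of copy $i$. So $\J^2$ is a model of $\T'$. A visible concept holds at $(x,i)$ iff it holds at $x$.

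\smallskip\noindent\emph{Claim 1. For visible $E,F$, we have $F\isa_\T E$ iff $F\isa_{\T'}E$.}

The models $\J^2$ give the direction from right to left. For the other, let $x$ satisfy $F$ in a model of $\T'$. If $x$ is in $Z$, it satisfies every visible concept. Otherwise choose $i$ with $x$ in $M_i$, and restrict the model to the elements reachable from $x$ along $R$. None of them is in $Z$, so all are in $M_i$. Hence, in the original model, each satisfies $[C]_i^+$ or $[C]_i^-$ for every subconcept $C$. Read $X$ as $X_i$ in the restriction. By induction on $C$, the elements that satisfied $[C]_i^+$ satisfy $C$ there. So the restriction is a model of $\T$, and $x$ satisfies $E$.

\smallskip\noindent\emph{Claim 2. If $F$ is visible and satisfiable w.r.t.\ $\T$, then every \EL\ concept $E$ with $F\isa_{\T'}E$ is visible.}

Let $x\in F^\J$ for a model $\J$ of $\T$. Then $E$ holds at $(x,1)$ and at $(x,2)$ in $\J^2$. Suppose $E$ is not visible, and take a node of $\Tr_E$ of least depth with an invisible symbol in its label or on an outgoing edge. It is reached along $R$, so the two matches send it to different copies. But no invisible concept has instances in both copies, and no invisible role has edges leaving both.

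\smallskip
Claim~1 gives $C_1\not\isa_{\T'}C_2$. A shortest chain for $\T$ and $\Sigma$ is visible by Lemma~\ref{lem:symbols}, so it is a chain for $\T'$. Conversely, take a shortest chain for $\T'$ and $\Sigma'$, with $k$ connections, and suppose $F_j$ is visible for some $j<k$. Then $F_j$ is satisfiable w.r.t.\ $\T$, since otherwise $F_j\isa_{\T'}C_2$ by Claim~1. So $E_{j+1}$ is visible by Claim~2, and $F_{j+1}$ by $(*)$. By induction the chain is visible, and by Claim~1 it is a chain for $\T$ and $\Sigma$. \qed
\end{proof}

\section{Undecidability}\label{app:undec}

\begin{proof}[of Th.~\ref{th:undec}]
Membership in RE follows from Th.~\ref{th:upper}. For hardness, by Lemma~\ref{lem:cover} it suffices to give a fixed \ALC\ TBox for $\Sigma=\{A,B\}$.

Fix a deterministic Turing machine with a two-way infinite tape and an RE-complete halting problem. Configurations are maps $\mathbb Z\to\Lambda$, where $\Lambda$ consists of the tape symbols, among them the blank $\square$, and the pairs of a state and a tape symbol. A step is given by a local rule $\delta:\Lambda^3\to\Lambda$ with $\delta(\square,\square,\square)=\square$. Given an input, let $c_0$ be the initial configuration, blank outside positions $1,\dots,m$, and put
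\[
c_{t+1}(p)=\delta(c_t(p-2),c_t(p-1),c_t(p)).
\]
Then $c_t$ is the $t$-th configuration shifted by $t$ cells, and $c_t(p)=\square$ for $p\leq0$.

The letters are the pairs $(a,i)\in\Lambda\times\{0,1\}$. We call $i$ the \emph{track} and write $\s{in}^i_a$ and $\s{out}^i_a$. Let $\s{Tail}=\exists s'.\top$. The TBox $\T$ contains, for $i\in\{0,1\}$ and $a,b,c\in\Lambda$:
\begin{gather*}
\s{Root}\isa(W^0_{\square\square}\sqcap W^1_{\square\square})\sqcup(U^0\sqcap U^1),\\
W^i_{ab}\isa\forall r.\bigl(\s{in}^i_c\to(\s{out}^{1-i}_{\delta(a,b,c)}\sqcap W^i_{bc})\bigr),\\
U^i\isa\exists r.(\s{out}^i_\Lambda\sqcap U^i),\qquad
\s{Tail}\isa\exists r.(\s{out}^0_\square\sqcap\s{Tail}),\\
\exists r.\s{Goal}\isa\s{Goal},\qquad \s{in}^i_a\isa\s{Goal}\ \text{ if $a$ contains a halting state}.
\end{gather*}
The observation is $C_1\isa\s{Goal}$, where
\[
C_1=\s{Root}\sqcap\exists r.(\s{out}^0_{c_0(1)}\sqcap\dots\exists r.(\s{out}^0_{c_0(m)}\sqcap\s{Tail})\dots).
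\]
It is not entailed, since $C_1$ has an instance in a model of $\T$ where $B$ and $g$ are empty.

\emph{Suppose the machine halts}, so that some $c_\tau(h)$ contains a halting state. Let $O_t$ be the conjunction of $\s{Root}$ and an $r$-path of length $h$ whose $p$-th node has $\s{out}^{t\bmod2}_{c_t(p)}$. Let $I_t$ be the same concept with $\s{in}$ for $\s{out}$. Then $I_t\isa_\T O_{t+1}$: under the first disjunct for $\s{Root}$, the letters are written on the given path, and under the second, some path has all letters of the required track. Hence
\[
C_1\isa_\T O_0\isa_{\Hy_0}I_0\isa_\T O_1\isa_{\Hy_0}\dots\isa_{\Hy_0}I_\tau\isa_\T\s{Goal},
\]
and $\Hy_0$ is a connected hypothesis.

\emph{Suppose the machine does not halt.} Let $\I$ be the following tree. Its root $x$ has an $s$-edge to a leaf, and an infinite $r$-path $\rho_t$ for every $t\geq0$. The $p$-th node of $\rho_t$ has an edge to a leaf for the letter $(c_t(p),t\bmod2)$. If $t=0$ and $p\geq m$, it also has an $s'$-edge to a leaf. All elements are in $A$ and $B$, so $\I$ is a model of every flat TBox over $\Sigma$. The set $\Th(\I,x)$ contains $C_1$ but not $\s{Goal}$. To exclude chains for all flat TBoxes, it thus suffices to show that $F\in\Th(\I,x)$ and $F\isa_\T E$ imply $E\in\Th(\I,x)$, for every $\Sigma$-concept $E$.

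We extend $\I$ to two models of $\T$. In both, a new $\s{out}$-letter is witnessed by a fresh leaf that is in $A$ only.
\begin{itemize}
\item In $\J_U$, the root is in $U^0$ and $U^1$ and has two further infinite $r$-paths $\upsilon_0,\upsilon_1$. All nodes of $\upsilon_i$ get $U^i$ and $\s{out}^i_\Lambda$.
\item In $\J_W$, the root is in $W^0_{\square\square}$ and $W^1_{\square\square}$. With $i=t\bmod2$, the $p$-th node of $\rho_t$ gets $W^i_{c_t(p-1)c_t(p)}$ and $\s{out}^{1-i}_{c_{t+1}(p)}$.
\end{itemize}
So $E$ holds at $x$ in both. Consider a conjunct of $E$. If its match in $\J_U$ avoids the new paths, it holds in $\I$. Otherwise it is a conjunct $\exists r.E'$ matched along some $\upsilon_i$. Then $E'$ uses only $r$ and the roles of letters on track $i$. In $\J_W$ it is matched along some $\rho_t$. Track $i$ of this path spells $c_{t'}$, where $t'$ is the number in $\{t,t+1\}$ of parity $i$. Hence $\exists r.E'$ has a match along $\rho_{t'}$ in $\I$. \qed
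\end{proof}

\section{The Hierarchy}\label{app:hier}

\subsection{Patterns and Rulers}

A \emph{pattern} over an alphabet $\Gamma$ consists of a set $\s{First}\subseteq\Gamma$ and maps $\s{Next},\s{Near},\s{Far}:\Gamma\to2^\Gamma$. For $N\geq2$, a word $w$ is \emph{$N$-legal} if, whenever the positions exist,
\[
w_1\in\s{First},\quad w_{i+1}\in\s{Next}(w_i),\quad w_{i+d}\in\s{Near}(w_i),\quad w_{i+N}\in\s{Far}(w_i)
\]
for all $i$ and $0<d<N$. Values of $\s{Near}$ and $\s{Far}$ that we do not specify are $\Gamma$.

Suppose an alphabet has three special letters $\s{idle},\s{start},\s{stop}$, and call the others \emph{inner}. A language is an \emph{$N$-ruler} if, for some word $u$ of $N-1$ inner letters, it is the set of prefixes of the words $\s{idle}^m\,\s{start}\,u\,\s{stop}$ with $m\geq0$.

\begin{lemma}[Counter]\label{lem:counter}
There is a fixed pattern whose $N$-legal words form an $N2^N$-ruler, for every $N\geq2$.
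\end{lemma}
\begin{proof}
The inner letters are the triples $(f,b,c)\in\{0,1\}^3$. The flag $f$ marks the first cell of a row, $b$ is a bit and $c$ is the incoming carry. Below, $\ast$ stands for both values. Let $\s{First}=\s{Next}(\s{idle})=\{\s{idle},\s{start}\}$, $\s{Next}(\s{stop})=\emptyset$ and
\begin{align*}
\s{Next}(f,b,c)&=\begin{cases}\{(0,\ast,1),\s{stop}\}&\text{if }b=c=1,\\ \{(0,\ast,0),(1,\ast,1)\}&\text{otherwise,}\end{cases}\\
\s{Far}(f,b,c)&=\{(f,b\oplus c,\ast)\}\cup\{\s{stop}\mid f=1\}.
\end{align*}
The letter $\s{start}$ has the same $\s{Next}$ and $\s{Far}$ as $(1,0,1)$, and $\s{Near}(\s{start})=\{(0,0,0)\}$.

Cut a legal word into rows of length $N$, beginning at $\s{start}$. The first row spells $0$, least significant bit first. Within later rows, $\s{Far}$ determines the flag and the bit, and $\s{Next}$ determines the carry. After a complete row, the only letter that both allow is $\s{stop}$ if all bits of the row are $1$, and the first cell of the incremented row otherwise. So $\s{stop}$ follows after exactly $2^N$ uniquely determined rows. \qed
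\end{proof}

Next, let $M$ be an alternating Turing machine that starts in state $q_0$ on cell~1 of a blank tape, stays within cells $1,\dots,N$, and halts on every branch. Each state is accepting, rejecting, existential or universal. In the last two cases there are two transitions, numbered $0$ and $1$, for every tape symbol.

Let $\Lambda$ consist of the tape symbols, the separators $\$$ and $\#$, and the \emph{head symbols} $(q,\gamma,e)$. Here $q$ is a state, $\gamma$ a tape symbol, and $e\in\{0,1\}$ selects the next transition. We write a branch as $x_1x_2\dots=\$\,c_0\,\#\,c_1\,\#\dots$, with configurations of length $N$, and cut it after the first halting head symbol. Put $x_{-1}=x_0=\square$.

The possible values of $x_{p+N}$, which is the successor of the cell $x_{p-1}$, form a set $\delta(x_{p-2},x_{p-1},x_p)$ that does not depend on $N$. It is $\{\#\}$ if $x_{p-1}$ is a separator, a pair $\{(q,\gamma,0),(q,\gamma,1)\}$ if the cell is scanned next, and a single tape symbol otherwise. In particular, $\delta(\square,\square,\$)=\{\square\}$.

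The \emph{machine pattern} has the alphabet $\Lambda^3$, the $p$-th letter standing for $(x_{p-2},x_{p-1},x_p)$. We set $\s{First}=\{(\square,\square,\$)\}$ and
\begin{align*}
\s{Next}(x,y,z)&=\{y\}\times\{z\}\times\Lambda,\quad\text{or $\emptyset$ if $z$ is a halting head symbol},\\
\s{Near}(\square,\square,\$)&=\{(\square,\$,(q_0,\square,e))\mid e\in\{0,1\}\}\cup\{(x,y,\square)\mid y\neq\$\},\\
\s{Far}(x,y,z)&=\Lambda^2\times\delta(x,y,z).
\end{align*}
Here $\s{Near}$ governs positions $2,\dots,N$ and $\s{Far}$ all later ones. So the $N$-legal words are the encodings of prefixes of branches, and there are finitely many.

A letter is \emph{accepting}, \emph{rejecting} or \emph{universal} if its last component is a head symbol with such a state, and \emph{plain} otherwise. Two letters are \emph{twins} if they differ exactly in the bit $e$ of their last component. Define the \emph{winning} words inductively: a legal word $w$ is winning if
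\begin{itemize}
\item $wa$ is legal for an accepting $a$, or
\item $wa$ is winning for a plain $a$, or
\item $wa$ and $wa'$ are winning for universal twins $a,a'$.
\end{itemize}
The tree of legal words branches exactly at head symbols, into twins. Hence $M$ accepts iff the empty word is winning.

\subsection{The TBox}

Fix $k\geq1$ and $n\geq1$. Put $N_1=2^n$ and $N_{j+1}=N_j2^{N_j}$, and let $M$ be as above for $N=N_k$. We define languages $L_0,\dots,L_k$ over disjoint alphabets $\Gamma_0,\dots,\Gamma_k$.
\begin{itemize}
\item $L_0$ is the $N_1$-ruler with a single inner letter $\s{run}$.
\item For $0<j<k$, $L_j$ is the set of $N_j$-legal words of a copy of the counter pattern.
\item $L_k$ is the set of $N_k$-legal words of the machine pattern.
\end{itemize}
By Lemma~\ref{lem:counter}, $L_{j-1}$ is an $N_j$-ruler for $1\leq j\leq k$. The TBox $\T$ has three parts.

\emph{Level $0$} uses atomic concepts $S,Y$ and $n$ further ones that encode a number $\nu<2^n$. It contains the usual CIs stating that $\nu$ increases by one along every $r$-edge between two instances of $Y$, and
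\begin{gather*}
\s{Root}\isa S,\qquad S\isa\exists r.(\s{in}_{\s{idle}}\sqcap S)\sqcap\exists r.(\s{in}_{\s{start}}\sqcap Y\sqcap(\nu=0)),\\
Y\sqcap(\nu<2^n-1)\isa\exists r.(\s{in}_{\s{run}}\sqcap Y),\qquad Y\sqcap(\nu=2^n-1)\isa\exists r.\s{in}_{\s{stop}}.
\end{gather*}

\emph{Level $j$}, for $1\leq j\leq k$, refers to the pattern of $L_j$ and has its own atomic concepts $G$, $U$, and $P_a,K_a$ for $a\in\Gamma_j$. Let $\s{Idle},\s{Start},\s{Stop}$ be the $\s{in}$-concepts of the special letters of $\Gamma_{j-1}$, and $\s{Inner}$ the disjunction of those of its inner letters. The CIs are
\begin{align}
\s{Root}&\isa G\sqcup\textstyle\bigsqcap_{a\in\s{First}}\exists r.(\s{out}_a\sqcap P_a),\label{ax:root}\\
P_a&\isa\textstyle\bigsqcap_{b\in\s{Next}(a)}\exists r.(\s{out}_b\sqcap P_b),\label{ax:p}\\
U&\isa\exists r.(\s{out}_{\Gamma_j}\sqcap U),\label{ax:u}\\
G&\isa\s{Wait}\sqcup\textstyle\bigsqcup_{a\in\Gamma_j}\s{Test}_a,\label{ax:g}\\
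K_a&\isa\forall r.\bigl(\s{Inner}\to(\s{out}_{\s{Near}(a)}\sqcap K_a)\bigr)\sqcap\forall r.\bigl(\s{Stop}\to(\s{out}_{\s{Far}(a)}\sqcap U)\bigr),\label{ax:k}
\end{align}
with the abbreviations
\begin{align*}
\s{Wait}&=\forall r.\bigl(\s{Idle}\to(\s{out}_{\Gamma_j}\sqcap G)\bigr),\\
\s{Test}_a&=\exists r.(\s{out}_{\Gamma_j\setminus\{a\}}\sqcap U)\sqcap\forall r.\bigl(\s{Start}\to(\s{out}_a\sqcap K_a)\bigr).
\end{align*}

The \emph{acceptance CIs}, for letters of $\Gamma_k$, are
\begin{align*}
\exists r.\s{in}_a&\isa\s{Goal}&&\text{for accepting }a,\\
\exists r.(\s{in}_a\sqcap\s{Goal})&\isa\s{Goal}&&\text{for plain }a,\\
\exists r.(\s{in}_a\sqcap\s{Goal})\sqcap\exists r.(\s{in}_{a'}\sqcap\s{Goal})&\isa\s{Goal}&&\text{for universal twins }a,a'.
\end{align*}
The size of $\T$ is polynomial in $k$, $n$ and $M$. The observation is $\s{Root}\isa\s{Goal}$.

\subsection{From Accepting Computations to Chains}

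Fix $h$ larger than the length of every word in $L_k$. For $w\in L_j$ with $|w|\leq h$, put $O_j(w)=\top$ if $|w|=h$, and otherwise
\[
O_j(w)=\textstyle\bigsqcap_{a:\,wa\in L_j}\exists r.(\s{out}_a\sqcap O_j(wa)).
\]
Define $I_j(w)$ in the same way with $\s{in}$ for $\s{out}$. We omit $w$ if it is empty.

\begin{lemma}\label{lem:complete}
For $1\leq j\leq k$, we have $\s{Root}\sqcap I_{j-1}\isa_\T O_j$.
\end{lemma}
\begin{proof}
By \eqref{ax:u}, $U\isa_\T O_j(w)$ for all $w$. Let $u$ be the inner word of the ruler $L_{j-1}$. We prove two claims for $w\in L_j$, by downward induction on $|w|\leq h$.
\begin{itemize}
\item[(a)] Let $v=\s{idle}^{i-1}\,\s{start}\,u'$, where $u'$ is a prefix of $u$. If $|v|=|w|$ and $w_i=a$, then $K_a\sqcap I_{j-1}(v)\isa_\T O_j(w)$.
\item[(b)] $G\sqcap I_{j-1}(\s{idle}^{|w|})\isa_\T O_j(w)$.
\end{itemize}
Both are trivial for $|w|=h$. Otherwise let $wb\in L_j$. Given an instance of the left-hand side, we need an $r$-successor in $\s{out}_b\sqcap O_j(wb)$.

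For (a), take the successor that $I_{j-1}(v)$ provides for the letter following $v$. If $u'\neq u$, this letter is inner and $b$ stands less than $N_j$ positions after $w_i$. So $b\in\s{Near}(a)$, and \eqref{ax:k} and the induction hypothesis apply. If $u'=u$, the letter is $\s{stop}$ and $b\in\s{Far}(a)$. By \eqref{ax:k}, the successor is in $\s{out}_b\sqcap U$.

For (b), use \eqref{ax:g}. If $\s{Wait}$ holds, take the successor for $\s{idle}$ and use the induction hypothesis. If $\s{Test}_a$ holds with $a\neq b$, it provides a successor in $\s{out}_b\sqcap U$. If $\s{Test}_b$ holds, the successor for $\s{start}$ is in $\s{out}_b\sqcap K_b$, and (a) applies to $wb$.

Now consider \eqref{ax:root}. If $G$ holds, the lemma follows from (b). Otherwise it follows from \eqref{ax:p}, because all words of $L_j$ respect $\s{First}$ and $\s{Next}$. \qed
\end{proof}

\subsection{From Chains to Accepting Computations}

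An element \emph{carries} the letter $a$ if it has a $p_a$-successor. A word $w$ \emph{occurs} in a tree if there is an $r$-path $x_0,x_1,\dots,x_{|w|}$ from the root such that $x_i$ carries $w_i$ for all $i\geq1$. A $\Sigma$-concept is \emph{$j$-good} if, in its tree,
\begin{itemize}
\item[(i)] there is no $g$-edge, and $s$-edges leave only the root,
\item[(ii)] no node carries a letter of $\Gamma_\ell$ with $\ell>j$, and
\item[(iii)] every word over $\Gamma_j$ that occurs belongs to $L_j$.
\end{itemize}
These conditions ignore node labels. By $(*)$, if $E$ is $j$-good and $E\isa_\Hy F$ for any flat $\Hy$ over $\Sigma$, then $F$ is $j$-good.

We build models of $\T$ from a $j$-good concept $F$ as follows. Take $\Tr_F$ and give its root an $s$-successor. Attach at the root the prefix tree of $L_0$, with $\s{in}$-letters and with the atomic concepts of level~0 interpreted as intended. Call this tree the \emph{base}. It satisfies level~0 and conditions (i)--(iii).

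Next, select on every level a disjunct of \eqref{ax:root} for the root, and a disjunct of \eqref{ax:g} for each depth. Apply \eqref{ax:root}--\eqref{ax:k} and the acceptance CIs exhaustively as rules, with a fresh successor for every existential restriction. The result is a tree-shaped model of $\T$ whose root satisfies $F$. No rule creates an $s$-edge or an instance of $B$. Hence $\s{Root}$ and all $\s{in}_a$ hold exactly where they hold in the base, and the levels do not influence each other. The \emph{default} selection on a level is $G$ in \eqref{ax:root} and always $\s{Wait}$ in \eqref{ax:g}.

\begin{lemma}\label{lem:sound}
Let $1\leq j\leq k$. If $F$ is $(j-1)$-good and $F\isa_\T E$ for a $\Sigma$-concept $E$, then $E$ is $j$-good.
\end{lemma}
\begin{proof}
The concept $E$ holds at the root of every model built from $F$. The base carries no letter of $\Gamma_j,\dots,\Gamma_k$. With the default on all levels, the levels above $j$ therefore write no letter, and no acceptance CI fires. This gives (i) and (ii) for $E$.

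For (iii), let $w\in\Gamma_j^*\setminus L_j$. We change the selection on level $j$ so that $w$ does not occur in the model. Then it does not occur in $\Tr_E$ either.

If $w$ violates $\s{First}$ or $\s{Next}$, select the second disjunct of \eqref{ax:root}. All words over $\Gamma_j$ that occur then respect both.

Otherwise there are letters $a=w_i$ and $b=w_{i+d}$ such that either $0<d<N_j$ and $b\notin\s{Near}(a)$, or $d=N_j$ and $b\notin\s{Far}(a)$. Select $G$, with $\s{Wait}$ at depths below $i-1$ and $\s{Test}_a$ at depth $i-1$. Suppose $w$ occurs along $x_0,x_1,\dots$. At depth $i$, only the second conjunct of $\s{Test}_a$ writes $a$. So $x_1,\dots,x_{i-1}$ satisfy $\s{Idle}$, and $x_i$ satisfies $\s{Start}$ and is not in $U$. Below $x_i$, only \eqref{ax:k} and \eqref{ax:u} write letters of $\Gamma_j$. Since $x_{i+d}$ carries $b$, one of the following holds.
\begin{enumerate}
\item $x_{i+1},\dots,x_{i+d}$ satisfy $\s{Inner}$, and $b\in\s{Near}(a)$.
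\item $x_{i+1},\dots,x_{i+d-1}$ satisfy $\s{Inner}$, $x_{i+d}$ satisfies $\s{Stop}$, and $b\in\s{Far}(a)$.
\item For some $0<d'<d$, $x_{i+1},\dots,x_{i+d'-1}$ satisfy $\s{Inner}$ and $x_{i+d'}$ satisfies $\s{Stop}$.
\end{enumerate}
In each case a corresponding word over $\Gamma_{j-1}$ occurs in the base, and so belongs to the $N_j$-ruler $L_{j-1}$. This forces $d<N_j$ in the first case, $d=N_j$ in the second and $d>N_j$ in the third. Each case contradicts the choice of $d$ and $b$. \qed
\end{proof}

\begin{lemma}\label{lem:accept}
If $F$ is $k$-good and $F\isa_\T\s{Goal}$, then $M$ accepts.
\end{lemma}
\begin{proof}
Consider the default model built from $F$. Say that $w\in\Gamma_k^*$ \emph{leads to} $x$ if there is an $r$-path $x_0,\dots,x_{|w|}=x$ from the root on which $x_i$ satisfies $\s{in}_{w_i}$ for all $i\geq1$. Such a word occurs in the base, so it is legal.

We claim that if $x$ receives a $g$-edge, then every word $w$ leading to $x$ is winning. The acceptance CI that fired at $x$ provides a successor to which $wa$ leads, and in the universal case also one to which $wa'$ leads. If $a$ is accepting, $w$ is winning because $wa$ is legal. Otherwise these successors received their $g$-edges earlier, and the claim follows by induction. The root satisfies $\s{Goal}$, so the empty word is winning. \qed
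\end{proof}

\begin{proof}[of Th.~\ref{th:hier}]
The upper bounds are Th.~\ref{th:upper}. The concept $\s{Root}$ is $0$-good and $\s{Goal}$ is not $1$-good. So by Lemma~\ref{lem:sound}, $\langle\T,\{A,B\},\s{Root}\isa\s{Goal}\rangle$ is an abduction problem.

Suppose $M$ accepts. Level~0 gives $\s{Root}\isa_\T I_0$. By induction on winning words, $I_k(w)\isa_\T\s{Goal}$ for every winning $w$, and thus $I_k\isa_\T\s{Goal}$. By Lemma~\ref{lem:complete}, the concepts $E_j=\s{Root}\sqcap O_j$ and $F_j=\s{Root}\sqcap I_j$ for $1\leq j\leq k$ form a chain for $\Hy_0$. So $\Hy_0$ is a $k$-connected hypothesis.

Conversely, suppose some flat TBox over $\{A,B\}$ is $k$-connected, and take a chain with exactly $k$ connections. By Lemma~\ref{lem:sound} and induction, $E_j$ and $F_j$ are $j$-good. By Lemma~\ref{lem:accept}, $M$ accepts.

Alternating $k$-fold exponential space equals $(k+1)$-\Exp\ \cite{alternation}. Given a language in this class and an input, we let $M$ write the input and then run a halting alternating machine for the language. Since $N_k$ is at least $k$-fold exponential in $n$, a polynomial $n$ provides enough space. This proves $(k+1)$-\Exp-hardness. For a language in \textsc{Tower}, we choose $k$ as a suitable elementary function of the input length, and the reduction is elementary. Lemma~\ref{lem:cover} transfers these bounds to almost \EL\ TBoxes and, for Verification, to the full $\Sigma$. \qed
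\end{proof}

\end{document}
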